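# Optimism is the price of a black box: instance-wise limits of refitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wild refitting bounds the estimation error of a penalized least-squares predictor by calling it on perturbed responses. The resulting bound measures complexity, and it can exceed the true error by a power of the sample size. We show that this loss is unavoidable, instance by instance. Fix any convex penalty, any regression function, and any Gaussian or bounded independent noise. Every refitting procedure that is valid for weakly convex penalties must report a squared error of at least a constant times the optimism, evaluated at a slightly smaller noise level. This holds even for a procedure designed for the instance, and even if it makes exponentially many refits in the degrees of freedom, provided that its perturbations are of moderate size. A single refit gives a corresponding upper bound. For Gaussian noise and mean optimism above roughly $n^{-1/2}$, the lower bound survives, up to a squared logarithm, when validity is required only for convex penalties. For a linear smoother $H$ we find the sharp constant: the expected squared error is $\sigma^2\operatorname{tr}(H^2)$, but the best bound that refitting can guarantee is $(1+o(1))\sigma^2\operatorname{tr}(H)$.

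## 1 Introduction

Many prediction methods can be run but not inspected. Suppose that such a method $M$ is applied to responses $y=f^*+w\in\mathbb R^n$ and returns $\hat f=M(y)$. Without noise, it would have returned $f^\dagger=M(f^*)$. A basic task is to give an upper confidence bound on the *estimation error*
$$\hat r:=\|\hat f-f^\dagger\|,$$
using only the data and further calls to $M$. This paper asks how small such a bound can be.

### 1.1 Methods for risk certification

The wild refitting procedure of Wainwright [23] bounds $\hat r$ by the critical radius of a localized Rademacher complexity, which it computes by refitting on symmetrized residuals. It then uses this radius to control the excess risk. Hu and Simchi-Levi [8, 9, 10] have extended the approach to other losses and to random design. Related perturbation schemes have long been used to estimate degrees of freedom [7, 18, 21, 25].

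The critical radius is not the error. Chatterjee [6] showed that the error of constrained least squares is governed by a different functional, and the two can be far apart even for hyperrectangles [20]. One might hope to close the gap with more refits, or with better chosen ones.

Existing lower bounds do not decide this. Those for honest confidence balls [2, 14] concern the signal $f^*$ and involve no black box. Those for black box tests of stability and performance [12, 15] concern unrestricted algorithms and a shortage of fresh data. Oracle lower bounds in optimization [17] and learning (e.g., [24]) exhibit specially built hard instances, which leaves open that refitting could do much better on the method actually in use.

### 1.2 Contributions

We identify the smallest certifiable value of $\hat r^2$ with the *optimism*. For homoskedastic Gaussian noise, the optimism equals $\sigma^2$ times the degrees of freedom.

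(a) The optimism is a lower bound for every convex penalty, every signal and every noise law in our models (Theorem 1). For well-specified constrained least squares, the radius targeted in [23] is therefore optimal up to a constant on each instance (Corollary 1).

(b) Refitting gives no useful error bar for a single prediction. A valid interval for one coordinate of $f^\dagger$ is about as long as the diameter of the global confidence ball (Corollary 2).

(c) These two results concern procedures that are valid for weakly convex penalties. Under Gaussian noise, knowing that the penalty is exactly convex improves the global bound by at most a squared logarithm, once the degrees of freedom exceed roughly $\sqrt n$ (Theorem 2).

(d) For linear smoothers, the sharp constant is one, even when the noise law is known (Theorem 3).

The proofs rest on one observation. Part of the noise could have been signal, and no refit comes close to solving the noiseless problem for that alternative signal. We can therefore alter the penalty so that $f^\dagger$ moves while every refit stays the same.

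Several ingredients are borrowed. Hiding signal in the noise is a standard device for confidence balls [2, 14], and our instance-wise benchmark is in the spirit of Cai, Low and Xia [5]. We alter the penalty using the convex interpolation conditions of Taylor, Hendrickx and Glineur [22]. The signed combinations of noise operators in Theorem 2 resemble those in Pisier's bound on the $K$-convexity constant [19].

**Organization.** Section 2 sets up the problem and gives an example. Section 3 states the results, and Section 4 proves them. Section 5 describes what remains open.

## 2 Problem set-up

We identify a function with its values at the $n$ fixed design points. Norms are Euclidean and unnormalized, so squared errors should be divided by $n$ for comparison with [23]. The letters $c$ and $C$ denote positive universal constants.

### 2.1 $M$-estimation and noise models

A proper, lower semicontinuous penalty $P:\mathbb R^n\to(-\infty,\infty]$ defines the method
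$$M(z):=\arg\min_f\Big\{\tfrac12\|z-f\|^2+P(f)\Big\}.$$
For $\delta\in[0,\frac12]$, let $\mathscr P_\delta$ be the class of penalties for which $P+\frac\delta2\|\cdot\|^2$ is convex. The associated methods are exactly the gradients of convex functions that are Lipschitz with constant $1/(1-\delta)$. They satisfy
$$(1-\delta)\|M(z)-M(z')\|^2\le\langle z-z',M(z)-M(z')\rangle. \tag{1}$$

The class $\mathscr P_0$ contains all convex constraints and convex regularizers, and for it (1) is the firm non-expansiveness assumed in [23]. The methods from $\mathscr P_{1/2}$ are the maps $z\mapsto z-\nabla g(z)$ with $\nabla g$ non-expansive. This is the form of the proximal plug-and-play denoisers of [11].

We consider two noise models, both of which allow heteroskedasticity.

- **Bounded model.** The $w_i$ are independent and have mean zero, and each takes values in some interval of length $2\sigma$.
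- **Gaussian model.** We have $w\sim N(0,s^2\Sigma)$. The matrix $\Sigma$ is known and has operator norm $\sigma^2$, and the scalar $s\in(0,1]$ is unknown.

An *instance* consists of a penalty, a signal $f^*\in\mathbb R^n$ and a noise law.

### 2.2 Optimism

The optimism of an instance at noise scale $s$ is
$$\mathsf O(s):=\mathbb E\big\langle sw,\;M(f^*+sw)-f^\dagger\big\rangle .$$
This function is non-decreasing, and $\mathsf O(1)$ is $n$ times the expectation of the optimism defined in [23]. If $w\sim N(0,\sigma^2I)$, then $\mathsf O(1)/\sigma^2$ is the usual degrees of freedom [7].

By (1), we have $\mathbb E\hat r^2\le\mathsf O(1)/(1-\delta)$. No reverse inequality holds in general.

### 2.3 Refitting procedures

> **$(Q,L)$-refitting procedure**
>
> (i) Observe $y$ and compute $\hat f=M(y)$. This is the first query.
>
> (ii) Choose further queries $z$ with $\|z-y\|\le L\sqrt n$, and observe $M(z)$. The choices may be adaptive and randomized, and there are at most $Q$ queries in all.
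>
> (iii) Report a number $U\in[0,\infty]$.
>
> The procedure is **$\delta$-valid** for a noise model if $\mathbb P[\hat r\le U]\ge0.95$ for every $P\in\mathscr P_\delta$, every $f^*$ and every law in the model.

The parameter $L$ bounds the root-mean-square perturbation of the responses. Wild refitting with an accurate pilot has $L$ of order $\sigma$.

We place no limit on computation. The designer may also know the instance on which the procedure will be judged, provided that the procedure remains valid on all other instances.

### 2.4 A simple illustration: Tikhonov smoothing of a video

Let the design be a three-dimensional periodic grid, and take $P(f)=\frac\lambda2\sum_{i\sim j}(f_i-f_j)^2$. Then $M(z)=Hz$ with $H=(I+\lambda\Delta)^{-1}$, where $\Delta$ is the graph Laplacian. The eigenvalue of $\Delta$ at frequency $k$ is of order $|k|^2/n^{2/3}$. For $w\sim N(0,\sigma^2I)$ and $1\le\lambda\le n^{2/3}$, summing over frequencies gives
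$$\mathbb E\hat r^2=\sigma^2\operatorname{tr}(H^2)\asymp\frac{\sigma^2n}{\lambda^{3/2}},\qquad \mathsf O(1)=\sigma^2\operatorname{tr}(H)\asymp\frac{\sigma^2n}{\lambda}.$$

Someone who can read the code can report the first quantity. With $n$ refits, a black box procedure can recover every entry of $H$, and it can then check linearity at many more points. Nevertheless, our results show that it must report the second quantity, which is larger by a factor of up to $n^{1/3}$.

## 3 Analysis and non-asymptotic guarantees

We first record what one refit achieves, and then state three lower bounds.

### 3.1 What one refit certifies

The upper bounds adapt known ideas. Part (a) below is a wild refit with Gaussian multipliers, and its statistic is the Monte Carlo estimate of degrees of freedom [21, 25]. Part (b) adapts the optimality gap bound of Mak, Morton and Wood [16].

**Proposition 1.**

*(a) In the Gaussian model, fix $\rho\in(0,1]$, draw $g\sim N(0,\Sigma)$, and let $\widehat O:=\rho^{-1}\langle g,M(y+\rho g)-\hat f\rangle$. Then*
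$$U:=\Big(\frac{\sqrt{1+\rho^2}}{1-\delta}\,\widehat O\Big)^{1/2}+\frac{410\,\sigma}{\rho^2}$$
*is $\delta$-valid. If $w\sim N(0,\Sigma)$, then $\mathbb E\widehat O\le\mathsf O(\sqrt{1+\rho^2})$.*

*(b) In either model, fix any pilot $\tilde f\in\mathbb R^n$, and let $\widehat O:=\langle y-\tilde f,\hat f-M(\tilde f)\rangle$. Then $U:=4\widehat O^{1/2}+40\sigma$ is $\frac12$-valid. If $P$ is convex, then $\mathbb E\widehat O\le\frac32\big(\mathsf O(1)+\|\tilde f-f^*\|^2\big)$.*

See Section 4.6 for the proof. Except with probability $1/400$, these queries lie within $20\sigma\sqrt n$ of $y$, plus the pilot error in part (b). Reporting $U=\infty$ on the exceptional event turns each into a $(2,L)$-procedure.

### 3.2 A lower bound on every instance

**Theorem 1 (Instance-wise lower bound).** *Fix either noise model, $\delta\in(0,\frac12]$ and $s\in(0,1)$. Consider any instance with a convex penalty such that*
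$$\delta(1-s)^2\,\mathsf O(s)\ge C(L+\sigma)^2\log(2Q). \tag{2}$$
*On this instance, every $\delta$-valid $(Q,L)$-procedure satisfies*
$$U^2\ge\frac{\delta(1-s)}{16}\,\mathsf O(s)\qquad\text{with probability at least }0.9.$$

See Section 4.1 for the proof.

For fixed $\delta$ and $s$, and with $L\asymp\sigma$, condition (2) allows a number of refits that is exponential in the degrees of freedom. For polynomial $Q$, it excludes only instances with $O(\log n)$ degrees of freedom. The theorem assumes nothing about symmetry, smoothness or correct specification.

Now let $P$ be the indicator of a closed convex set $\mathcal C$ containing $f^*$. Let $r_*$ be the positive solution of
$$r^2=\mathbb E\sup_{f\in\mathcal C,\ \|f-f^*\|\le r}\langle w,f-f^*\rangle .$$
Up to a factor of two, this is the population version of the radius in Theorem 2 of [23].

**Corollary 1 (The critical radius is optimal).** *If $\delta r_*^2\ge C(L+\sigma)^2\log(2Q)$, then every $\delta$-valid $(Q,L)$-procedure has $U\ge\sqrt\delta\,r_*/16$ with probability at least $0.9$.*

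The same mechanism rules out pointwise error bars.

**Corollary 2 (Pointwise intervals).** *Fix a coordinate $i$. Suppose that a procedure makes at most $Q$ queries, each with $|z_i-y_i|\le L$. Suppose that it returns an interval covering $f^\dagger_i$ with probability at least $0.95$ on every instance with $P\in\mathscr P_{1/2}$ and noise law in the model. Then on any convex instance with $\mathsf O(\frac12)\ge C(L+\sigma)^2\log(2Q)$, the interval has length at least $\frac16\sqrt{\mathsf O(1/2)}$ with probability at least $0.85$.*

See Section 4.3 for both proofs.

### 3.3 Exactly convex penalties

Theorem 1 degenerates as $\delta\to0$, so one might expect exact convexity to be valuable side information. The next result limits its value to a squared logarithm.

**Theorem 2 (Convex and nearly convex penalties).** *In the Gaussian model, consider any instance with a convex penalty, and write $\mathsf O=\mathsf O(\frac12)$. Suppose that one of the following holds.*

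*(a) We have $\delta\in(0,\frac12]$ and, with $\ell:=\log(e/\delta)$,*
$$\mathsf O/\ell^2\ge C\,(L^2+\sigma^2/\delta)\log(2Q).$$

*(b) We have $\delta=0$ and, with $\ell:=\log\big(en(L+\sigma)^2/\mathsf O\big)$,*
$$\mathsf O/\ell^2\ge C\,\sigma(L+\sigma)\sqrt{n\log(2Q)}.$$

*Then every $\delta$-valid $(Q,L)$-procedure has $U^2\ge c\,\mathsf O/\ell^2$ with probability at least $0.85$.*

See Section 4.4 for the proof.

**Proportional regime.** If $\mathsf O\asymp\sigma^2n$ and $L\asymp\sigma$, then $\ell$ is bounded. Part (b) then loses only a constant, and it holds against $e^{\Omega(n)}$ refits.

**Penalties with a ridge term.** Suppose that $P-\frac\alpha2\|\cdot\|^2$ is convex for some $\alpha\in(0,1]$. Then $(1+\alpha)M$ is a convex method. Multiplying all predictions by $1+\alpha$ also turns a $0$-valid procedure into an $\frac{\alpha}{1+\alpha}$-valid one. For such instances, Theorems 1 and 2(a) therefore apply to $0$-valid procedures.

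### 3.4 The sharp constant for linear smoothers

**Theorem 3 (Linear smoothers).** *Let $M(z)=Hz$, where $H$ is symmetric and $0\preceq H\preceq I$, and write $\mathsf O=\operatorname{tr}(H\Sigma)$. Consider any $(Q,L)$-procedure that is $0$-valid for the single noise law $N(0,\Sigma)$. Then there is a signal $f^*$ for which, with probability at least $0.9$,*
$$U^2\ge\mathsf O-C(L+\sigma)\sqrt{\mathsf O\log(2Q)}.$$

See Section 4.5 for the proof.

For this method, Proposition 1(a) has $\widehat O=g^\top Hg$. If $\mathsf O/\sigma^2\to\infty$ and $\rho\to0$ slowly, it reports $U^2=(1+o_{\mathbb P}(1))\,\mathsf O$ for every signal. The leading constant is therefore exact.

Both $\operatorname{tr}(H^2)$ and $\operatorname{tr}(H)$ are classical definitions of degrees of freedom [4]. Under white noise, the first measures the error, and the second measures what can be certified by refitting.

### 3.5 Putting the bounds together

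Take $\delta=\frac12$, $Q\ge2$ and $L\ge20\sigma$. For a given convex instance, let $\mathfrak C$ be the infimum of all $u$ such that some valid procedure has $U^2\le u$ with probability at least $0.9$ on that instance. Under condition (2), Theorem 1 and Proposition 1(b) with $\tilde f=f^*$ give
$$\frac{1-s}{32}\,\mathsf O(s)\;\le\;\mathfrak C\;\le\;C\,\mathsf O(1).$$

For linear smoothers and for well-specified constraints, changing $s$ by a constant factor changes $\mathsf O(s)$ by at most a constant factor (see Section 4.3). In these cases $\mathfrak C\asymp\mathsf O(1)$. When $w\sim N(0,\Sigma)$, the wild refit of Proposition 1(a) attains this benchmark on all such instances at once, knowing neither the penalty nor the signal.

The lower bounds also apply to certificates for the excess risk in the penalized objective, since that quantity is at least $\frac{1-\delta}2\hat r^2$.

**Some bound on $L$ is needed.** Let $M$ be the projection onto $[-\kappa,\kappa]^n$ with $\kappa\ll\sigma$, and take $f^*=0$ and $\Sigma=\sigma^2I$. Then $\mathsf O(1)\asymp\kappa\sigma n$. For the query $z=y\pm Te_i$, inequality (1) gives
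$$\pm\big(f_i^\dagger-M(z)_i\big)\le\|w\|\big(\|M(z)-\hat f\|+2\|w\|\big)/T.$$
With $T$ large, $2n$ such queries certify that $\hat r^2\le C\kappa^2n$.

## 4 Proofs

We first collect some standard facts.

**Convex analysis.** Define
$$\Phi(u):=\sup_f\Big\{\langle u,f\rangle-\tfrac12\|f\|^2-P(f)\Big\}.$$
This function is convex, and $\nabla\Phi=M$. Its Bregman divergence $D(u,z):=\Phi(u)-\Phi(z)-\langle M(z),u-z\rangle$ is the suboptimality of $M(z)$ for the response $u$. For $P\in\mathscr P_\delta$,
$$D(u,z)\ge\tfrac{1-\delta}2\|M(u)-M(z)\|^2,\qquad D(u,z)+D(z,u)=\langle u-z,M(u)-M(z)\rangle. \tag{3}$$

**Centering.** Translating all responses by one fixed vector, and all predictions by another, preserves each class $\mathscr P_\delta$ and the notion of validity. When studying a fixed instance, we may therefore assume that $f^*=f^\dagger=0$ and $\Phi(0)=0$.

The function $G(s):=\mathbb E\Phi(sw)$ is then convex, with $G(0)=0$ and $sG'(s)=\mathsf O(s)$. For $0<s<t$, it follows that
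$$G(t)-G(s)\ge\log(t/s)\,\mathsf O(s),\qquad G(t)-G(s)\ge(1-s/t)\,G(t). \tag{4}$$
If $P$ is convex, then (3) gives $\mathbb E\|M(sw)\|^2\le2G(s)$.

**Concentration.** In both noise models, $\langle u,w\rangle$ is sub-Gaussian with parameter $\sigma\|u\|$. For convex differentiable $\phi$, we also have
$$\operatorname{Var}\phi(w)\le4\sigma^2\,\mathbb E\|\nabla\phi(w)\|^2. \tag{5}$$
In the Gaussian model, (5) holds with $\sigma^2$ in place of $4\sigma^2$ and without convexity. Moreover, any $1$-Lipschitz function of $w$ is then sub-Gaussian with parameter $\sigma$. See Theorems 3.17, 3.20 and 5.6 of [3].

**Hiding a signal.** For $\tau\in(0,1)$, we define an exchangeable pair $(w,w')$.

- In the bounded model, independently for each $i$, let $w_i'=w_i$ with probability $\tau$. Otherwise, let $w_i'$ be a fresh copy of $w_i$.
- In the Gaussian model, let $w'=\tau w+\sqrt{1-\tau^2}\,\tilde w$, where $\tilde w$ is an independent copy of $w$.

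Given $w'$, the law of $w-\tau w'$ belongs to the same noise model. Thus the centered observation $y=w$ is also a legitimate observation of the signal $\theta=\tau w'$.

### 4.1 Proof of Theorem 1

The proof uses three lemmas, which are proved in Section 4.2. In all of them, $P$ is convex and $\mu:=1-\delta$. The *queries* and the output $U$ always refer to the run of the procedure against $M$.

For a signal $\theta$, define
$$
\begin{aligned}
J(f)&:=\tfrac12\|f\|^2+P(f)-\langle\theta,f\rangle+\Phi(\theta),\\
q_z(f)&:=J(M(z))+\langle z-\theta,f-M(z)\rangle+\tfrac\mu2\|f-M(z)\|^2 .
\end{aligned}
$$
The function $J$ is the suboptimality in the noiseless problem for $\theta$. It is $1$-strongly convex, it vanishes at $M(\theta)$, and it satisfies $J(M(z))=D(\theta,z)$. Since $z-\theta\in\partial J(M(z))$, we have $q_z\le J$.

The first lemma alters the penalty so as to move the noiseless fit.

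**Lemma 1.** *For any $\theta,v\in\mathbb R^n$ and $h\in\mathbb R$, there is a penalty in $\mathscr P_\delta$ whose method $M'$ satisfies $M'(\theta)=v$, and satisfies $M'(z)=M(z)$ for every $z$ with*
$$q_z(v)\le h\le J(M(z))-\tfrac\mu2\|M(z)-v\|^2. \tag{6}$$

The second lemma turns a margin in (6) into a lower bound on $U$. Set
$$\Lambda:=L+21\sigma,\qquad b:=\Lambda\sqrt{2\log(1600Q)}.$$

**Lemma 2.** *Let $(\theta,y)$ be random, and suppose that the procedure is $\delta$-valid for each conditional law of $y-\theta$ given $\theta$, these laws belonging to one of the two models. Let $v_0\in\mathbb R^n$ and $a\in\mathbb R$ be functions of $\theta$, and let $\Gamma\ge0$ be a constant. Let $\mathcal E$ be the event that $\|v_0-M(\theta)\|\le\sigma\sqrt n$ and that every query satisfies*
$$q_z(v_0)+\Gamma\le a\le J(M(z))-\tfrac\mu2\|M(z)-v_0\|^2. \tag{7}$$
*Then, with probability at least $\mathbb P[\mathcal E]-0.055$,*
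$$U^2\ge\|\hat f-v_0\|^2+\Gamma-8b\sqrt\Gamma .$$

The third lemma shows that no refit comes close to solving the noiseless problem for the hidden signal. It requires no bound on the size of the queries.

**Lemma 3.** *For a centered instance, let $\theta=\tau w'$ and $A:=G(\tau)-G(\tau^2)$. With probability at least $0.98$, every query satisfies*
$$J(M(z))\ge\frac A2-\frac{3200\sigma^2}{1-\tau}-\sigma^2\log(100Q).$$

To prove the theorem, center the instance and take $\tau=\sqrt s$. Then $1-\tau\ge(1-s)/2$, and (4) gives $A\ge\frac{1-s}2\mathsf O(s)$. By condition (2), the lower bound in Lemma 3 is at least $A/4$, and $\Gamma:=\delta A/4$ is at least $256b^2$.

Choose $v_0=M(\theta)$ and $a=\Gamma$. Then $q_z(v_0)\le J(v_0)=0$, which is the left inequality in (7). Since $J(f)\ge\frac12\|f-v_0\|^2$, on the event of Lemma 3 we also have
$$J(M(z))-\tfrac\mu2\|M(z)-v_0\|^2\ge\delta J(M(z))\ge\Gamma .$$
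Hence $\mathbb P[\mathcal E]\ge0.98$. By Lemma 2, with probability at least $0.925$,
$$U^2\ge\frac\Gamma2=\frac{\delta A}8\ge\frac{\delta(1-s)}{16}\,\mathsf O(s).\qquad\blacksquare$$

### 4.2 Auxiliary lemmas for Theorem 1

#### 4.2.1 Proof of Lemma 1

Let $\mathcal Z$ be the set of all $z$ satisfying (6), and define
$$J'(f):=\max\Big\{h+\tfrac\mu2\|f-v\|^2,\ \sup_{z\in\mathcal Z}q_z(f)\Big\}.$$
This function is lower semicontinuous and $\mu$-strongly convex. The left inequality in (6) gives $J'(v)=h$, so $v$ minimizes $J'$.

The penalty $P':=J'+\langle\theta,\cdot\rangle-\frac12\|\cdot\|^2$ therefore lies in $\mathscr P_\delta$. Its output $M'(z)$ is the unique minimizer of $J'-\langle z-\theta,\cdot\rangle$. In particular, $M'(\theta)=v$.

Now fix $z\in\mathcal Z$. We have $q_{z'}\le J$ for all $z'$, and $q_z(M(z))=J(M(z))$. Together with the right inequality in (6), this gives $J'(M(z))=q_z(M(z))$. Moreover, $J'\ge q_z$ everywhere, and $M(z)$ minimizes $q_z-\langle z-\theta,\cdot\rangle$. Hence $M'(z)=M(z)$. $\blacksquare$

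#### 4.2.2 Proof of Lemma 2

Let $\gamma:=(\sqrt\Gamma-3b)_+$, so that $\gamma^2+3\gamma b\le\Gamma$. Let $\zeta$ be uniform on $\{\pm\gamma/\sqrt n\}^n$, independent of everything else. Set
$$v:=v_0+\zeta,\qquad h:=a-\gamma b-\gamma^2/2,$$
and let $M'$ be the method given by Lemma 1. It depends only on $(\theta,\zeta)$.

By Markov's inequality, $\|y-\theta\|\le20\sigma\sqrt n$ except with probability $1/400$. On the intersection of this event with $\mathcal E$, the vectors $z-\theta$ and $M(z)-v_0$ have norm at most $\Lambda\sqrt n$ for every query, because $M$ is non-expansive.

There are at most $2Q$ such vectors, and they are independent of $\zeta$. By Hoeffding's inequality, except with further probability $1/400$, every query satisfies
$$|\langle\zeta,z-\theta\rangle|\le\gamma b,\qquad|\langle\zeta,M(z)-v_0\rangle|\le\gamma b. \tag{8}$$
Expanding the squares and using (7) and (8), we obtain
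$$
\begin{aligned}
q_z(v)&\le a-\Gamma+2\gamma b+\gamma^2/2\le h,\\
J(M(z))-\tfrac\mu2\|M(z)-v\|^2&\ge a-\gamma b-\gamma^2/2=h.
\end{aligned}
$$
Thus every query satisfies (6). By induction on the queries, the runs against $M$ and $M'$ coincide, and in particular they produce the same $\hat f$ and $U$.

Given $(\theta,\zeta)$, the method $M'$ and the signal $\theta$ form a fixed instance whose noiseless fit is $v$. By validity, the event that the runs coincide and $U<\|\hat f-v\|$ has probability at most $0.05$.

Outside this event, we apply (8) to the first query $z=y$ and get
$$U^2\ge\|\hat f-v_0-\zeta\|^2\ge\|\hat f-v_0\|^2+\gamma^2-2\gamma b.$$
Finally, $\gamma^2-2\gamma b\ge\Gamma-8b\sqrt\Gamma$. $\blacksquare$

#### 4.2.3 Proof of Lemma 3

Let $\bar\theta:=\mathbb E[\theta\mid w]=\tau^2w$ and $\eta:=\theta-\bar\theta$. Condition on $w$ and on the internal randomness of the procedure. The queries are then fixed. By exchangeability, $\eta=\tau(w'-\tau w)$ is centered and sub-Gaussian with parameter $\sigma$.

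Write $u:=M(z)-M(\bar\theta)$. The three-point identity and (3) give
$$J(M(z))=D(\theta,\bar\theta)+D(\bar\theta,z)-\langle\eta,u\rangle\ge D(\theta,\bar\theta)+\tfrac12\|u\|^2-\langle\eta,u\rangle .$$
With probability at least $0.99$, every query has $\langle\eta,u\rangle\le\sigma\|u\|\sqrt{2\log(100Q)}$. On this event,
$$J(M(z))\ge D(\theta,\bar\theta)-\sigma^2\log(100Q).$$

It remains to bound
$$D(\theta,\bar\theta)=\Phi(\tau w')-\Phi(\tau^2w)-\langle\eta,M(\bar\theta)\rangle,$$
which has mean $A$. By (5), the first two terms each have variance at most $8\sigma^2G(\tau)$. The third has variance at most $2\sigma^2G(\tau)$. The standard deviation of the sum is therefore at most $8\sigma\sqrt{G(\tau)}$.

By (4), we have $G(\tau)\le A/(1-\tau)$. Chebyshev's inequality now gives, with probability at least $0.99$,
$$D(\theta,\bar\theta)\ge A-80\sigma\sqrt{\frac A{1-\tau}}\ge\frac A2-\frac{3200\sigma^2}{1-\tau}.\qquad\blacksquare$$

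### 4.3 Proofs of the corollaries

**Corollary 1.** After centering, $0\in\mathcal C$ and $\Phi(u)=\sup_{f\in\mathcal C}\{\langle u,f\rangle-\frac12\|f\|^2\}$. Restricting the supremum to $\|f\|\le r_*$ gives $G(1)\ge r_*^2/2$.

Since $s\mathcal C\subseteq\mathcal C$ for $s\le1$, the ratio $G(s)/s^2$ is non-increasing. By (1), we also have $\Phi(u)\le\langle u,M(u)\rangle\le2\Phi(u)$, so that $G\le\mathsf O\le2G$. These two facts prove the scaling claim made in Section 3.5. They also give
$$\mathsf O(\tfrac12)\ge G(1)/4\ge r_*^2/8.$$
The corollary follows from Theorem 1 with $s=\frac12$. $\blacksquare$

**Corollary 2.** Take $\tau^2=\mu=\frac12$, so that $A\ge\mathsf O(\frac12)/4$. Set $\gamma^2:=A/28$.

By Lemma 3 and Chebyshev's inequality, with probability at least $0.97$, every query has $J(M(z))\ge7\gamma^2$ and $|z_i-\theta_i|\le L+20\sigma\le\gamma/2$.

Let $v_\pm:=M(\theta)\pm\gamma e_i$ and $u:=M(z)-M(\theta)$. On this event, (3) gives
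$$
\begin{aligned}
q_z(v_\pm)&\le-D(z,\theta)+\gamma|z_i-\theta_i|+\tfrac12\|u\|^2+\tfrac12\gamma^2\le\gamma^2,\\
J(M(z))-\tfrac14\|M(z)-v_\pm\|^2&\ge J(M(z))-\tfrac38\|u\|^2-\tfrac34\gamma^2\ge\tfrac14J(M(z))-\tfrac34\gamma^2\ge\gamma^2 .
\end{aligned}
$$
Thus (6) holds with $h=\gamma^2$ for both signs.

Apply the coverage guarantee, conditionally on $\theta$, to each of the two methods given by Lemma 1. With probability at least $0.87$, the interval contains both points $M(\theta)_i\pm\gamma$. Its length is then at least $2\gamma\ge\frac16\sqrt{\mathsf O(1/2)}$. $\blacksquare$

### 4.4 Proof of Theorem 2

Lemma 3 shows that each refit is a poor solution of the noiseless problem. A convex penalty must also respect averages of refits, so we now have to separate all the refits from $M(\theta)$ by a single affine function. This function may depend on $\theta$ but not on $y$. We construct it by running the Gaussian noise operator backwards for a short time.

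**Step 1: Parameters.** Center the instance, and let $d:=\lceil C_0\ell\rceil\ge2$ for a large universal constant $C_0$. Define
$$x:=\cosh(1/d),\qquad\tau:=\tfrac34,\qquad\tau_1:=\tau/x,\qquad\lambda:=\tau x,\qquad A:=G(\tau)-G(\tau_1).$$
Then $\tau_1\ge\frac12$, $\lambda\le0.85$ and $\lambda\tau_1=\tau^2$. Both $\log x$ and $1-1/x$ are at least $1/(3d^2)$, so (4) gives
$$A\ge\frac{\max\{\mathsf O,G(\tau)\}}{3d^2}.$$
Since $\Phi(u)\le\frac12\|u\|^2$, we also have $A\le\sigma^2n$.

Set $\kappa:=\delta$ in case (a), and $\kappa:=\mathsf O/(6d^2\Lambda^2n)$ in case (b). In both cases $\kappa\ge ce^{-\ell}/d^2$, so we can fix $C_0$ such that $9\lambda^{2d}\le\kappa$. In both cases we also have $d^2\le C/\kappa$.

The hypothesis of the theorem then implies that
$$A\ge C_1\big[\sigma^2d^2+(\Lambda^2+\sigma^2/\kappa)\log(2Q)\big], \tag{9}$$
where $C_1$ is as large as we wish. In case (b), the term $\Lambda^2\log(2Q)$ is controlled by combining $A^2\ge C\sigma^2\Lambda^2n\log(2Q)$ with $A\le\sigma^2n$.

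It now suffices to prove that $U^2\ge cA$ with probability at least $0.85$.

**Step 2: The case of large true error.** Let
$$V:=\max_{t\in\{\tau,\tau_1\}}\mathbb E\|M(tw)\|^2.$$
Suppose that $V>10^{-5}A$, with the maximum attained at $t$. Form the pair $(w,w')$ with parameter $t$.

Validity at the signals $0$ and $tw'$ gives $\|\hat f\|\le U$ and $\|\hat f-M(tw')\|\le U$, each with probability at least $0.95$. The variable $\|M(tw')\|$ has variance at most $\sigma^2$, so by (9) it exceeds $\sqrt V/2$ with probability at least $0.99$. Hence $U\ge\sqrt V/4$ with probability at least $0.89$, which proves the claim in this case.

From now on, we assume that $V\le10^{-5}A$.

**Step 3: Extrapolation.** For $t\in[-1,1]$, define the Mehler operator
$$K_t\phi(w):=\mathbb E\big[\phi(tw+\sqrt{1-t^2}\,\tilde w)\mid w\big].$$
It multiplies the Hermite component of degree $k$ by $t^k$. It increases neither $L^2$ norms nor Lipschitz constants. Let $F(w):=M(\tau_1w)$.

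**Lemma 4.** *There is a $2$-Lipschitz map $m$ such that $\mathbb E\|m(w)\|^2\le4V$, and such that $e:=K_\tau m-K_\lambda F$ satisfies $\mathbb E\|e(w)\|^2\le\kappa V$.*

*Proof.* Let $t_j:=\cos(j\pi/d)$ for $j=0,\dots,d$, and let $c_j$ be the Lagrange weights for evaluation at $x$ from these nodes. Then $\sum_jc_jt_j^k=x^k$ for all $k\le d$.

Since $x>1$, the weight $c_j$ has sign $(-1)^j$. The Chebyshev polynomial $T_d$ satisfies $T_d(t_j)=(-1)^j$. Therefore
$$\sum_j|c_j|=T_d(x)=\cosh1<2.$$

Define $m:=\sum_jc_jK_{t_j}F$. The first two claims follow from the last display.

The map $F\mapsto e$ multiplies the component of degree $k$ by $\tau^k\sum_jc_jt_j^k-\lambda^k$. This multiplier is zero for $k\le d$, and it is at most $3\lambda^d$ in absolute value for $k>d$. Hence $\mathbb E\|e(w)\|^2\le9\lambda^{2d}V\le\kappa V$. $\square$

**Step 4: Separation.** Form $(w,w')$ with parameter $\tau$, and let $\theta=\tau w'$. We abbreviate $m=m(w')$, which is a function of $\theta$, and $e=e(w)$.

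Strong convexity of the objective gives, for all $u$ and $f$,
$$P(f)\ge\langle u-M(u),f\rangle-\Phi(u).$$
Take $u=\tau_1w$, and apply $K_\lambda$ to both sides with $f$ held fixed. Writing $R:=K_\lambda[\Phi(\tau_1\,\cdot)](w)$ and using $\lambda\tau_1=\tau^2$, we find that for all $f$,
$$P(f)\ge\langle\tau^2w-K_\lambda F(w),f\rangle-R.$$

Let $\xi:=(\theta-m)-\mathbb E[\theta-m\mid w]$. Then $\tau^2w-K_\lambda F(w)=\theta-m-\xi+e$, and so
$$J(f)\ge\tfrac12\|f\|^2-\langle m,f\rangle+\Phi(\theta)-R-\langle\xi-e,f\rangle. \tag{10}$$

Each of the following three events has probability at least $0.99$.

1. We have $\|M(\theta)\|^2+2\|m\|^2+\|e\|^2/\kappa\le A/100$. The left side has mean at most $10V$, so this follows from Markov's inequality.

2. We have $\Phi(\theta)-R\ge3A/4$. The left side has mean $A$, and its standard deviation is at most $2\sigma\sqrt{2G(\tau)}\le5\sigma d\sqrt A$. The claim follows from Chebyshev's inequality and (9).

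3. Every answer $f=M(z)$ satisfies $\langle\xi,f\rangle\le3\sigma\|f\|\sqrt{2\log(100Q)}$. Given $w$ and the internal randomness, the answers are fixed, and $\langle\xi,f\rangle$ is a centered $3\|f\|$-Lipschitz function of $w'$. The claim follows from Gaussian concentration.

On the third event, every answer satisfies
$$\langle\xi-e,f\rangle\le\frac\kappa2\|f\|^2+\frac{18\sigma^2\log(100Q)+\|e\|^2}\kappa .$$
On all three events, (9) and (10) therefore give
$$J(f)\ge\tfrac{1-\kappa}2\|f\|^2-\langle m,f\rangle+A/2.$$

In case (a), we have $1-\kappa=\mu$. In case (b), we have $\mu=1$, and we also impose the event $\|y\|\le20\sigma\sqrt n$, which fails with probability at most $1/400$. Then $\|f\|\le\|z\|\le\Lambda\sqrt n$, so that $\frac\kappa2\|f\|^2\le A/4$.

In either case, with probability at least $0.96$, every answer satisfies
$$J(f)\ge\varphi(f)+A/4,\qquad\text{where }\varphi(f):=\tfrac\mu2\|f\|^2-\langle m,f\rangle. \tag{11}$$

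**Step 5: From separation to a margin.** Let $v_0$ minimize the $\mu$-strongly convex function $\tilde J:=(J+\varphi)/2$, and set $a:=\tilde J(v_0)+A/8$. Both are functions of $\theta$. By (11), every answer satisfies
$$J(f)\ge\tilde J(f)+A/8\ge a+\tfrac\mu2\|f-v_0\|^2 .$$
This is the right inequality in (7).

For the left inequality, note that $\varphi\ge-\|m\|^2$, because $\mu\ge\frac12$. We also have
$$\tilde J(v_0)\le\tilde J(M(\theta))=\tfrac12\varphi(M(\theta))\le\tfrac12\|M(\theta)\|^2+\tfrac14\|m\|^2.$$
On the first event of Step 4, these two bounds give
$$J(v_0)-\tilde J(v_0)=\tilde J(v_0)-\varphi(v_0)\le\frac A{100},\qquad J(v_0)=2\tilde J(v_0)-\varphi(v_0)\le\frac A{100}.$$
The first of these shows that $q_z(v_0)\le J(v_0)\le a-A/16$. The second shows that $\|v_0-M(\theta)\|^2\le2J(v_0)\le\sigma^2n$.

Lemma 2 thus applies with $\Gamma=A/16$, and (9) ensures that $\Gamma\ge256b^2$. We conclude that $U^2\ge A/32$ with probability at least $0.9$. $\blacksquare$

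### 4.5 Proof of Theorem 3

Draw $\theta\sim N(0,t^2\Sigma)$, and let $y=\theta+w$ with an independent $w\sim N(0,\Sigma)$. Given $y$, the signal is Gaussian with covariance $\omega\Sigma$, where $\omega:=t^2/(1+t^2)$.

Take $\mu=1$, $v_0=H\theta$ and $B:=H-H^2\succeq0$. Since $\Phi(u)=\frac12u^\top Hu$ up to a constant, direct calculation gives
$$J(M(z))-\tfrac12\|M(z)-v_0\|^2=-q_z(v_0)=\tfrac12(\theta-z)^\top B(\theta-z).$$

We use the following tail bound. For a standard Gaussian vector $g$ and any $S\succeq0$, Lemma 1 of [13] gives
$$\mathbb P\Big[g^\top Sg<\operatorname{tr}S-2\sqrt{k\operatorname{tr}S^2}\Big]\le e^{-k}.$$
Set $k:=\log(100Q)$. For both $S=\Sigma^{1/2}B\Sigma^{1/2}$ and $S=\Sigma^{1/2}H^2\Sigma^{1/2}$, we have $\operatorname{tr}S^2\le\sigma^2\mathsf O$.

Given $y$ and the internal randomness, each query is fixed. By Anderson's inequality [1], the lower tail of $(\theta-z)^\top B(\theta-z)$ is largest when $z=\mathbb E[\theta\mid y]$. Hence (7) holds for every query with probability at least $0.99$, where
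$$\Gamma:=\omega\big(\operatorname{tr}(B\Sigma)-2\sigma\sqrt{k\mathsf O}\big)_+,\qquad a:=\Gamma/2 .$$
The same tail bound gives, with probability at least $0.99$,
$$\|\hat f-v_0\|^2=\|Hw\|^2\ge\operatorname{tr}(H^2\Sigma)-2\sigma\sqrt{k\mathsf O}.$$

Since $\Gamma\le\mathsf O$ and $B+H^2=H$, Lemma 2 shows that, with probability at least $0.925$,
$$U^2\ge\omega\,\mathsf O-4\sigma\sqrt{k\mathsf O}-8b\sqrt{\mathsf O}.$$
Choose $t$ so large that $(1-\omega)\sqrt{\mathsf O}\le\sigma$. The bound holds with this probability on average over $\theta$, so it holds for some fixed signal. $\blacksquare$

### 4.6 Proof of Proposition 1

**Part (a).** Center the instance, so that $\|M(u)\|^2\le4\Phi(u)$ by (3). Let $w\sim N(0,s^2\Sigma)$, and define
$$t:=\sqrt{s^2+\rho^2},\qquad u:=w+\rho g,\qquad\bar G(r):=\mathbb E\Phi(rg),\qquad S:=\frac{\bar G(t)-\bar G(s)}{t-s}.$$
By convexity, $S\ge\bar G'(s)$ and $S\ge\bar G(t)/t$.

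Inequality (1) gives $\mathbb E\hat r^2\le s\bar G'(s)/(1-\delta)\le S/(1-\delta)$. Since $M$ is $2$-Lipschitz, we also have $\operatorname{Var}\hat r\le4\sigma^2$. Thus, with probability at least $0.99$,
$$\hat r\le\sqrt{S/(1-\delta)}+20\sigma. \tag{12}$$

The vector $g^\perp:=g-\rho u/t^2$ is independent of $u$. By convexity of $\Phi$,
$$t\widehat O=\frac{\langle u,M(u)\rangle}t+Z\ge\frac{\Phi(u)-\Phi(su/t)}{t-s}+Z,$$
where
$$Z:=\frac t\rho\Big(\langle g^\perp,M(u)\rangle-\langle g,M(w)\rangle\Big).$$
Since $\mathbb EZ=0$, the lower bound has mean $S$.

Each of $\Phi(u)$, $\Phi(su/t)$, $t\langle g^\perp,M(u)\rangle$ and $t\langle g,M(w)\rangle$ has variance at most $4t^3\sigma^2S$. We also have $t\le\sqrt2$ and $t-s\ge\rho^2/3$. The lower bound therefore has standard deviation at most $27\sigma\sqrt S/\rho^2$.

By Chebyshev's inequality, with probability at least $0.99$,
$$\sqrt S\le(t\widehat O)^{1/2}+270\sigma/\rho^2.$$
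Combining this with (12) and $t\le\sqrt{1+\rho^2}$ proves validity. When $s=1$, the identity above gives $\mathbb E\widehat O=\mathsf O(t)/t^2\le\mathsf O(t)$.

**Part (b).** Let $X:=D(y,\tilde f)$. This is a convex function of $w$, and (3) gives $X\le\widehat O$. By (3) and (5), we have $\operatorname{Var}X\le16\sigma^2\mathbb EX$. Chebyshev's inequality then gives $\sqrt{\mathbb EX}\le\sqrt X+20\sigma$ with probability at least $0.96$.

By Jensen's inequality, $D(f^*,\tilde f)\le\mathbb EX$. On this event, (3) therefore gives
$$\hat r\le\|\hat f-M(\tilde f)\|+\|M(\tilde f)-f^\dagger\|\le2\sqrt X+2\sqrt{\mathbb EX}\le U.$$

For convex $P$, write $\Delta:=\|\tilde f-f^*\|$. Then
$$\mathbb E\widehat O=\mathsf O(1)+\big\langle f^*-\tilde f,\ \mathbb E\hat f-M(\tilde f)\big\rangle\le\mathsf O(1)+\Delta\sqrt{\mathsf O(1)}+\Delta^2,$$
which gives the stated bound. $\blacksquare$

## 5 Discussion

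Wild refitting reports a complexity rather than an error, and we have shown that this is forced by black box access. On each instance covered by our theorems, the optimism determines what can be certified. A sharper bound requires knowledge of the method's structure, very large perturbations, or exponentially many refits.

Our results leave three cases open.

- For procedures that need only be valid for exactly convex penalties, Theorem 2(b) requires the degrees of freedom to exceed roughly $\sqrt n$. Below this level we cover linear smoothers and penalties with a small ridge term, but not every convex penalty. We also do not know whether the squared logarithm is necessary.
- In the bounded model, the hidden instances have asymmetric noise. Procedures that are valid only for symmetric noise are covered through the Gaussian model, but not at every symmetric law.
- Our arguments use the fact that $M$ is a gradient map. They do not settle the question for firmly non-expansive methods that minimize no objective.

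## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 1955.

[2] Y. Baraud. Confidence balls in Gaussian regression. *Ann. Statist.*, 32, 2004.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] A. Buja, T. Hastie and R. Tibshirani. Linear smoothers and additive models. *Ann. Statist.*, 17, 1989.

[5] T. T. Cai, M. G. Low and Y. Xia. Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.*, 41, 2013.

[6] S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 42, 2014.

[7] B. Efron. The estimation of prediction error: covariance penalties and cross-validation. *J. Amer. Statist. Assoc.*, 99, 2004.

[8] H. Hu and D. Simchi-Levi. Perturbing the derivative: wild refitting for model-free evaluation of machine learning models under Bregman losses. arXiv:2509.02476, 2025.

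[9] H. Hu and D. Simchi-Levi. Perturbing the derivative: doubly wild refitting for model-free evaluation of opaque machine learning predictors. arXiv:2511.18789, 2025.

[10] H. Hu and D. Simchi-Levi. Interleaved resampling and refitting: data and compute-efficient evaluation of black-box predictors. arXiv:2603.14218, 2026.

[11] S. Hurault, A. Leclaire and N. Papadakis. Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. *ICML*, 2022.

[12] B. Kim and R. F. Barber. Black-box tests for algorithmic stability. *Inf. Inference*, 12, 2023.

[13] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 2000.

[14] K.-C. Li. Honest confidence regions for nonparametric regression. *Ann. Statist.*, 17, 1989.

[15] Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

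[16] W.-K. Mak, D. P. Morton and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.*, 24, 1999.

[17] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] N. L. Oliveira, J. Lei and R. J. Tibshirani. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447, 2021.

[19] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[20] A. Prasadan and M. Neykov. Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911, 2024.

[21] S. Ramani, T. Blu and M. Unser. Monte-Carlo SURE: a black-box optimization of regularization parameters for general denoising algorithms. *IEEE Trans. Image Process.*, 17, 2008.

[22] A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161, 2017.

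[23] M. J. Wainwright. Wild refitting for black box prediction. arXiv:2506.21460, 2025.

[24] C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.

[25] J. Ye. On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.*, 93, 1998.
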